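# KERNEL CUTS FOR PRIVATE LORA: NEAR-OPTIMAL SAMPLE COMPLEXITY AT FIXED RANK FOR CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-Rank Adaptation (LoRA) restricts the update of a $d\times k$ weight matrix to rank $r$. Under differential privacy (DP), training both factors amplifies the injected noise. It has been unclear how much of this cost belongs to particular algorithms and how much to the rank constraint itself.

We answer this question for a trusted server, losses that are convex and 1-Lipschitz in the update, and adapters of Frobenius norm at most one. For $d\ge k\ge 2r$, $\epsilon\le1$ and sufficiently small $\alpha$ and $\delta$, the number of clients needed to output a rank-$r$ adapter with excess empirical risk $\alpha$ is
$$\frac{1}{\alpha\epsilon}\left(\sqrt{rd}+r\min\Big\{k,\frac{r}{\alpha^2}\Big\}\right),$$
up to factors polylogarithmic in $r/\alpha$ and $1/\delta$. The same holds for population risk when $k\ge r/\alpha^2$. The first term is the cost of the convex relaxation. The second is the price of the rank constraint: it is unavoidable, but bounded independently of the dimension. The upper bound needs no smoothness or restricted strong convexity. It comes from a new mechanism, the kernel cut, which privately selects a subspace on which a near-optimal pair of factors almost vanishes. For fixed $r,\alpha,\epsilon$, the algorithm takes polynomial time in a real-arithmetic oracle model.

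## 1 INTRODUCTION

LoRA (Hu et al., 2022) fine-tunes a frozen matrix $W_0\in\mathbb R^{d\times k}$ by adding a product $W=BA$ of inner dimension $r$. Small adapters suit federated learning, where one also wants client-level differential privacy (Dwork et al., 2006). The two goals interact badly, since noise added to $B$ is multiplied by noise added to $A$.

Several remedies have been proposed. FFA-LoRA freezes $A$ (Sun et al., 2024). Other methods perturb a tangent space (Wang & Zhang, 2026) or refactorize privately (Tran et al., 2026). Our starting point is the Sketched Gaussian Mechanism on Matrix (SGMM) of Anonymous (n.d.), which sketches the factors before perturbing them and is combined with FFA-LoRA and with FlexLoRA (Bai et al., 2024). That work gives privacy theorems and experiments, but no bound on the loss of the resulting adapter. It prompts a more basic question: *how many clients does any private algorithm need in order to find a nearly optimal rank-$r$ adapter?*

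Even when the losses are convex in $W$, the known bounds leave a quadratic gap. Take $d\ge k$. Private mirror descent over a nuclear-norm ball reaches excess risk $\alpha$ with $\tilde O(\sqrt{rd}/(\alpha\epsilon))$ clients (Talwar et al., 2014), but its output need not have rank $r$. The exponential mechanism (McSherry & Talwar, 2007) keeps the rank, but uses $\tilde O(rd/(\alpha\epsilon))$ clients and time exponential in $d$. For general nonconvex problems, such linear dependence on the number of parameters is necessary (Ganesh et al., 2023). To our knowledge, better global guarantees at rank $r$ were known only for structured problems, such as trace regression (Zha, 2024).

We close this gap up to logarithmic factors. Our results concern one weight matrix, convex Lipschitz losses, norm-bounded adapters and a trusted server.

- **Upper bound.** A rank-$r$ adapter with excess empirical risk $\alpha$ can be found with $\tilde O\big((\sqrt{rd}+r\min\{k,r/\alpha^2\})/(\alpha\epsilon)\big)$ clients (Theorem 3.1). In high dimension, this nonconvex problem therefore costs no more data than its convex relaxation.
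- **Generalization.** Every private algorithm with this empirical guarantee has excess population risk $O(\alpha+\delta)$ once it has $\tilde O(r^2/\alpha^3)$ clients, whatever the dimension (Theorem 3.2).
- **Lower bound.** For $k\ge2r$ and small $\alpha,\delta$, both terms are necessary. This remains true if the output rank may exceed $r$ by a constant factor, provided it is at most $k/2$ (Theorem 4.1).

The algorithm uses sketches of the factors differently from SGMM. It runs noisy mirror descent on their Gram matrix. When the iterate is far from rank $r$, it examines the top $r+s$ eigenvectors. Every rank-$r$ Gram matrix vanishes on an $s$-dimensional subspace of their span, and specifying that subspace takes only $O(rs)$ parameters. We select such a subspace privately and penalize it. A potential argument bounds the total number of parameters selected by $\tilde O(r^2/\alpha^2)$.

Section 2 develops the mechanism, Section 3 applies it to federated LoRA, and Section 4 gives the lower bound. Section 5 concludes. Related work is in Appendix A and proofs are in Appendix B.

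## 2 PRIVACY AND UTILITY GUARANTEES OF KERNEL CUTS

Let $d\ge k\ge r\ge1$, let $\mathbb B$ be the Frobenius unit ball of $\mathbb R^{d\times k}$, and put
$$\mathcal W_r=\{W\in\mathbb B:\operatorname{rank}W\le r\}.$$
Client $c\in[n]$ holds a loss $\ell_c:\mathbb R^{d\times k}\to\mathbb R$, its risk at the weights $W_0+W$. Throughout, **every loss is convex and 1-Lipschitz in the Frobenius norm**. We normalize $\ell_c(0)=0$. Other radii and Lipschitz constants follow by rescaling.

Write $\mathcal L=\frac1n\sum_c\ell_c$ and $\mathcal L^*=\min_{\mathcal W_r}\mathcal L$. The *excess empirical risk* of an output $\hat W$ is $\mathbb E\mathcal L(\hat W)-\mathcal L^*$. We assume $0<\epsilon\le1$, $0<\delta\le1/3$ and $0<\alpha\le1/2$. The letter $C$ denotes absolute constants.

**Definition 2.1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(D)\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in\mathcal Y\}+\delta$ for all events $\mathcal Y$ and all lists of losses $D,D'$ that differ in one client.

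### 2.1 Lifting to the Gram Matrix

Let $\Delta$ be the set of positive semidefinite matrices of order $d+k$ and trace at most one. Let $\Delta_r$ consist of those of rank at most $r$. Writing $X_{12}$ for the upper right $d\times k$ block, define
$$\omega(X)=2\sqrt r\,X_{12},\qquad F(X)=\frac{\mathcal L(\omega(X))+\operatorname{dist}(\omega(X),\mathbb B)}{3\sqrt r},\qquad v(Q)=\min_{X\in\Delta_r}\big\{F(X)+\langle Q,X\rangle\big\}.$$
Also put $\operatorname{clip}(W)=W/\max\{1,\|W\|_{\rm F}\}$.

**Lemma 2.1.** The function $F$ is convex and 1-Lipschitz on symmetric matrices. Moreover:

1. Every $W\in\mathcal W_r$ equals $\omega(X)$ for some $X\in\Delta_r$. Conversely, if $Y\in\Delta_r$, then $\operatorname{clip}(\omega(Y))$ lies in $\mathcal W_r$ and has loss at most $3\sqrt rF(Y)$. Hence $\mathcal L^*=3\sqrt r\,v(0)$.
2. For $Q\succeq0$, replacing one client changes $v(Q)$ by at most $1/(n\sqrt r)$.

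For $g\in\mathbb R^{d\times k}$ let $\operatorname{sym}(g)=\frac13\left(\begin{smallmatrix}0&g\\g^\top&0\end{smallmatrix}\right)$. As the subgradient of $F$ at $Y$ we use $\operatorname{sym}(g+g^0)$. Here $g$ is the average of the clients' subgradients at $\omega(Y)$, and $g^0$ is a subgradient of $\operatorname{dist}(\cdot,\mathbb B)$ there. We perturb it by $\Xi_t=\operatorname{sym}(\xi_t)$, where the $\xi_t$ have independent $\mathcal N(0,\sigma^2)$ entries.

An integer $K\ge3$ determines the parameters
$$m=\lceil2\log_2K\rceil,\qquad T=K^2,\qquad\eta=\frac{\sqrt m}{K},\qquad w=\frac1{4\eta T},\qquad S=10^4Km.$$
Note that $m\ge4$ and $\eta^2T=m$. The potential, and its average over an independent copy of the noise still to come, are
$$\Phi(M)=\max_{X\in\Delta}\Big\{\langle M,X\rangle-(m-1)\operatorname{tr}X^{\frac m{m-1}}\Big\},\qquad\Phi_t(M)=\mathbb E\,\Phi\Big(M-\eta\sum_{j=t+1}^T\Xi'_j\Big).$$

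**Lemma 2.2.** For $0\le t\le T$, the function $\Phi_t$ is differentiable with $\nabla\Phi_t(M)\in\Delta$, and:

1. $\Phi_t(M)\ge\langle M,X\rangle-m$ for all $X\in\Delta$.
2. $\Phi_t(M+H)\le\Phi_t(M)+\langle\nabla\Phi_t(M),H\rangle+\frac12\|H\|_{\rm F}^2$.
3. $\Phi_t(M-P/4)\le\Phi_t(M)-\frac18\langle\nabla\Phi_t(M),P\rangle+\frac{s}{4K^2}$ for every orthogonal projection $P$ of rank $s$.

The third property is the important one. Smoothness alone would give an error of order $s$ there, instead of $s/K^2$.

### 2.2 The Kernel Cut Mechanism

**Lemma 2.3.** For every subspace $E$ of dimension $r+s$ there is a set $\mathcal N(E)$ of at most $e^{2rsm}$ rank-$s$ orthogonal projections, with ranges in $E$, such that
$$\min_{P\in\mathcal N(E)}\langle P,X^*\rangle\le K^{-2}\qquad\text{for every }X^*\in\Delta_r.$$

**Definition 2.2 (Kernel cut).** Put $\zeta=\epsilon\eta/(26rmS^2)$, and let $\tilde v$ be any deterministic approximation of $v$ with error at most $\zeta$. Given $E$ of dimension $r+s$ and a penalty $Q\succeq0$, the kernel cut draws $P\in\mathcal N(E)$ with probability proportional to
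$$\exp\Big(-\frac{\epsilon\sqrt s}{12\zeta S}\,\tilde v(Q+wP)\Big).$$

If $X=ZZ^\top$, where $Z$ stacks the two factors, then $\langle P,X\rangle=\|PZ\|_{\rm F}^2$. A cut thus looks for a sketch of the factors that can be made small at little cost in loss.

> **Algorithm 1: Noisy mirror descent with kernel cuts**
>
> Set $M=Q=0$ and $t=u=0$. While $t<T$:
>
> 1. Using only $M$, $t$ and fresh randomness, find $X\in\Delta$ with $\|X-\nabla\Phi_t(M)\|_{\rm F}\le1/K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.
> 2. **Cut.** If $\lambda_{r+1}+\dots+\lambda_{r+s}\ge3\sqrt s/K$ for some $s\ge1$, take the least such $s$.
>    - If $u+\sqrt s>S$, stop and report failure.
>    - Draw a kernel cut $P$ in the span of the top $r+s$ eigenvectors.
>    - Set $M\leftarrow M-P/4$, $Q\leftarrow Q+wP$ and $u\leftarrow u+\sqrt s$.
> 3. **Gradient step.** If there is no such $s$, set $t\leftarrow t+1$.
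>    - Let $Y_t\in\Delta_r$ be the rank-$r$ truncation of $X$, and let $G_t$ be the subgradient of $F$ at $Y_t$.
>    - Set $M\leftarrow M-\eta(G_t+\Xi_t)$.
>
> **Output:** $\hat W=\operatorname{clip}(\omega(Y_t))$ for a uniformly random $t\in[T]$.

**Theorem 2.4.** Set $\sigma^2=50T\ln(1/\delta)/(n\epsilon)^2$ and suppose that
$$n\ge\max\Big\{\frac{15\sqrt{d\ln(1/\delta)}}{\epsilon\eta},\ \frac1{\zeta\sqrt r}\Big\}.$$
Then Algorithm 1 is $(\epsilon,\delta)$-DP, fails with probability at most $1/50$, and satisfies
$$\mathbb E\big[(\mathcal L(\hat W)-\mathcal L^*)\,\mathbf 1\{\text{no failure}\}\big]\le24\sqrt r\,\eta.$$

The proof rests on the following regret bound, in which gradient steps and cuts draw on the same potential.

**Lemma 2.5.** Run Algorithm 1 on any convex 1-Lipschitz $F$, choosing the cuts from $\mathcal N(E)$ by any rule that does not see future noise. Let $\tau,u,Q$ be the final values of $t,u,Q$. Then, simultaneously for all $X^*\in\Delta$,
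$$\frac1T\sum_{t\le\tau}\langle G_t,Y_t-X^*\rangle+\frac{\eta u}{6Km}\le\langle Q,X^*\rangle+6\eta+\mathcal E,\tag{1}$$
where $\mathbb E\mathcal E\le2\sigma\sqrt{d/T}$, and $\mathcal E=0$ if $\sigma=0$.

**Remark 2.1.** The exponent in our bounds can be read from (1), which keeps $u=\sum\sqrt s$ below $S=\tilde O(\sqrt r/\alpha)$. A cut of rank $s$ selects $O(rs)$ parameters with privacy budget $\epsilon\sqrt s/(2S)$. The total selection error is then $\tilde O(rS^2/(n\epsilon))$, which equals $\alpha$ at $n=\tilde O(r^2/(\alpha^3\epsilon))$.

Without noise, we can explore all possible cuts. This is how we compute $\tilde v$ and prove generalization.

**Corollary 2.6.** Let $F$ be convex and 1-Lipschitz. Take $\sigma=0$, use $X=\nabla\Phi(M)$, and fix all tie-breaking. As the cuts range over all choices, there are at most $\exp(2rmS^2)$ runs. For every $X^*\in\Delta_r$, one of them has $\tau\ge1$ and
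$$\frac1\tau\sum_{t\le\tau}\langle G_t,Y_t-X^*\rangle\le6\eta.$$

## 3 APPLICATION OF KERNEL CUTS IN FEDERATED LORA

### 3.1 Empirical Risk

We count running time in real arithmetic. Values and subgradients of the losses, eigendecompositions, scalar root-finding and sampling are primitive operations.

**Theorem 3.1 (Empirical risk at rank $r$).** Suppose that
$$n\ge\frac C{\alpha\epsilon}\left(\sqrt{rd\ln(1/\delta)}+r\min\Big\{k,\frac r{\alpha^2}\Big\}\ln^4\frac{2r}\alpha\right).\tag{2}$$
Then there is an $(\epsilon,\delta)$-DP algorithm with outputs in $\mathcal W_r$ whose excess empirical risk is at most $\alpha$ for all convex 1-Lipschitz losses. It runs in time $\exp(\operatorname{poly}(r/(\alpha\epsilon)))\cdot\operatorname{poly}(n,d)$.

**Remark 3.1.** Freezing a factor cannot give this guarantee, even without noise. For the loss $-W_{11}$ and a frozen Gaussian $A$, the excess risk is at least $1-\sqrt{r/k}$. Truncating a solution of the convex relaxation also fails. Let $r=1$ and let the loss be the distance to the segment joining $e_1e_1^\top$ and $e_2e_2^\top$. The midpoint is optimal, but its rank-one truncation has excess risk at least $1/\sqrt8$.

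### 3.2 Population Risk

Now let the losses be drawn independently from a distribution $\mathcal P$, and put $\mathcal L_{\mathcal P}=\mathbb E_{\ell\sim\mathcal P}\,\ell$. The *excess population risk* is $\mathbb E\mathcal L_{\mathcal P}(\hat W)-\min_{\mathcal W_r}\mathcal L_{\mathcal P}$. The usual argument from privacy to generalization loses an additive $O(\epsilon)$, which is too much when $\alpha\ll\epsilon$. Here that loss can be avoided.

**Theorem 3.2 (Population risk at rank $r$).** Suppose an $(\epsilon,\delta)$-DP algorithm with outputs in $\mathcal W_r$ has excess empirical risk at most $\alpha$ on every list of $n$ convex 1-Lipschitz losses. If $n\ge r^2\alpha^{-3}\ln^4(2r/\alpha)$, then its excess population risk is at most $C(\alpha+\delta)$ for every distribution over such losses.

In particular, if $\delta\le\alpha$, excess population risk $O(\alpha)$ is attainable at rank $r$ with
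$$n=O\left(\frac{\sqrt{rd\ln(1/\delta)}}{\alpha\epsilon}+\frac{r^2\ln^4(2r/\alpha)}{\alpha^3\epsilon}\right).$$

## 4 LOWER BOUNDS

We now allow outputs of rank $R\ge r$, while still measuring excess risk against $\mathcal W_r$.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let $r\le R\le k/2$, $\kappa=R/r$, $\alpha\le c_0/\sqrt\kappa$ and $\delta\le c_0\epsilon/\sqrt{rd}$. Suppose an $(\epsilon,\delta)$-DP algorithm with outputs in $\mathcal W_R$ has excess empirical risk at most $\alpha$ for all convex 1-Lipschitz losses. Then
$$n\ge\frac{c_0}{\alpha\epsilon}\left(\sqrt{rd}+\frac{r\min\{k,r/\alpha^2\}}{\sqrt\kappa\,\ln(2\kappa)}\right).$$
The same holds for excess population risk. In both cases, accuracy need only be assumed on instances whose minimum over all of $\mathbb B$ is attained in $\mathcal W_r$.

With $R=r$, this matches Theorem 3.1 up to logarithmic factors. It also matches the population bound when $k\ge r/\alpha^2$.

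**Remark 4.1.** For square matrices, under the hypotheses of Theorem 4.1 with $R=r$, empirical risk has three regimes up to logarithmic factors.

| Dimension | Clients needed | Interpretation |
|---|---|---|
| $d\le r/\alpha^2$ | $rd/(\alpha\epsilon)$ | As costly as a general nonconvex problem |
| $r/\alpha^2\le d\le r^3/\alpha^4$ | $r^2/(\alpha^3\epsilon)$ | Independent of the dimension |
| $d\ge r^3/\alpha^4$ | $\sqrt{rd}/(\alpha\epsilon)$ | As cheap as the convex relaxation |

## 5 CONCLUSION

For convex Lipschitz losses and a trusted server, we determined up to logarithmic factors the sample complexity of private empirical risk minimization over rank-$r$ adapters, in the range of Theorem 4.1. The same rate governs population risk when $k\ge r/\alpha^2$. The rank constraint has a cost that no mechanism removes, but this cost stops growing with the size of the matrix.

Our algorithm is not a practical training method. It does not compress client messages, and its running time is exponential in a polynomial of $r/(\alpha\epsilon)$. Open questions include the exact dependence on the output rank $R$, the population rate for $k<r/\alpha^2$, and whether the same rates can be reached without a trusted server.

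## REFERENCES

Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Manuscript under double-blind review, n.d.

Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680, 2026.

K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. In *ICLR*, 2021.

M. Bafna and J. Ullman. The price of selection in differential privacy. In *COLT*, 2017.

J. Bai, D. Chen, B. Qian, L. Yao, and Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. In *NeurIPS*, 2024.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

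D. Bertsimas, R. Cory-Wright, S. Lo, and J. Pauphilet. Disjunctive branch-and-bound for certifiably optimal low-rank matrix completion. arXiv:2305.12292, 2023.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

A. Ganesh, D. Liu, S. Oh, and A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

E. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

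Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

J. Liu, Y. Miao, N. Xi, and J. Liu. Rethinking LoRA for privacy-preserving federated learning in large models. arXiv:2602.19926, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NeurIPS*, 2012.

A. Saxena, P. Bonami, and J. Lee. Convex relaxations of non-convex mixed integer quadratically constrained programs: Extended formulations. *Mathematical Programming*, 2010.

S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. In *ICML*, 2011.

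T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. arXiv:2403.12313, 2024.

K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

L. Tran, A. Milanova, and S. Patterson. Improving parameter-efficient federated learning with differentially private refactorization. arXiv:2605.08443, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Wang and X. Zhang. PRISM: Gauge-invariant tangent-space differentially private LoRA. arXiv:2606.00944, 2026.

M. Zha. Near-optimal differentially private low-rank trace regression with guaranteed private initialization. arXiv:2403.15999, 2024.

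## A RELATED WORK

**Private LoRA.** The methods mentioned in Section 1, and that of Liu et al. (2026), change how noise enters the factors. Hu et al. (2026) study the privacy contributed by random projection. These works analyze particular mechanisms, whereas Theorem 4.1 applies to all of them. Without privacy, Arunan (2026) gives rates of order $rd/n$ for low-rank estimation.

**Private optimization.** Bassily et al. (2014) established the square-root dependence on dimension for convex problems, and Talwar et al. (2014) refined it using Gaussian width. Ganesh et al. (2023) treat stationary points and global risk for general nonconvex losses. The first term of Theorem 4.1 is the known convex lower bound. We reprove it by fingerprinting (Bun et al., 2014; Steinke & Ullman, 2017) to cover both notions of risk. The second term draws on lower bounds for private selection (Bafna & Ullman, 2017) and on losses indexed by random subsets of a packing (Feldman, 2016). The new step is to show that the rank constraint forces a selection even though each loss is convex.

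**Rank-constrained optimization.** Greedy methods obtain global guarantees by enlarging the rank (Shalev-Shwartz et al., 2011; Axiotis & Sviridenko, 2021). Branching along eigenvectors appears in Saxena et al. (2010) and Bertsimas et al. (2023). Conditioning or reweighting a relaxation until it is nearly rank one is the idea behind Barak et al. (2011; 2017). Kernel cuts are related to both techniques, and the bound on $\sum\sqrt s$ is what makes their privacy cost nearly optimal. Averaging a potential over future randomness follows the random playout idea of Rakhlin et al. (2012).

**Generalization.** The proof of Theorem 3.2 uses a paired sample, as in Steinke & Zakynthinou (2020). It splits a convex loss into an affine minorant and a nonnegative remainder, as in Carmon et al. (2024). On a convex domain one minorant suffices. On $\mathcal W_r$ we use a family of them, indexed by sequences of cuts.

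## B PRIVACY AND UTILITY ANALYSIS

We use three standard facts (Vershynin, 2018).

- A subset of the unit ball of a $p$-dimensional normed space contains a $\rho$-net of size at most $(1+2/\rho)^p$.
- A standard Gaussian $d\times k$ matrix has expected operator norm at most $\sqrt d+\sqrt k$.
- By Sudakov's inequality, a set of Gaussian width $g$ has a Euclidean $\rho$-net of size at most $\exp(Cg^2/\rho^2)$.

### B.1 Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* We have $\|\omega(X)\|_{\rm F}\le\sqrt{2r}\|X\|_{\rm F}$. So $F$ is convex with Lipschitz constant at most $2\sqrt2/3<1$.

Let $W=U\Sigma V^\top$ be a compact singular value decomposition of $W\in\mathcal W_r$. Let $Z$ stack $U\Sigma^{1/2}$ above $V\Sigma^{1/2}$. Then $X=ZZ^\top/(2\sqrt r)$ has rank at most $r$, trace $\operatorname{tr}\Sigma/\sqrt r\le1$, and $\omega(X)=W$. The converse follows from
$$\mathcal L(\operatorname{clip}(W))\le\mathcal L(W)+\operatorname{dist}(W,\mathbb B).$$

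By the same inequality, dividing $X$ by $\max\{1,\|\omega(X)\|_{\rm F}\}$ does not increase $F(X)$. Nor does it increase $\langle Q,X\rangle$. So the minimum defining $v(Q)$ may be restricted to the data-independent set where $\omega(X)\in\mathbb B$. There $|\ell_c|\le1$, and one client changes $F$ by at most $2/(3n\sqrt r)$. ∎

*Proof of Lemma 2.2.* Each assertion is preserved by averaging over centered shifts of $M$, so it suffices to treat $\Phi$. Put $\psi(X)=(m-1)\operatorname{tr}X^{m/(m-1)}$. On $\Delta$ we have $0\le\psi\le m$, which gives part 1.

The function $(m-1)y^{m/(m-1)}-y^2/2$ is convex on $[0,1]$, and the trace of a convex function is convex. Hence $\psi$ is 1-strongly convex on $\Delta$. Its conjugate $\Phi$ is therefore 1-smooth, and $\nabla\Phi(M)$ is the maximizer. This gives part 2.

For part 3, let $h(x)=(x_+/m)^m$, the conjugate of $(m-1)y^{m/(m-1)}$ on $y\ge0$. Let $\nu\ge0$ be least such that $\operatorname{tr}h'(M-\nu I)\le1$. The Fenchel–Young and von Neumann trace inequalities give
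$$\Phi(M')\le\nu+\operatorname{tr}h(M'-\nu I)\qquad\text{for every symmetric }M'.$$
At $M'=M$, equality is attained by $X=h'(M-\nu I)$, because $\nu(1-\operatorname{tr}X)=0$. Thus
$$\nabla\Phi(M)=h'(M-\nu I).\tag{3}$$

Put $A_x=M-\nu I-xP$, $\phi(x)=\operatorname{tr}h(A_x)$ and $\theta=\langle\nabla\Phi(M),P\rangle=-\phi'(0)$. In an eigenbasis of $A_x$ with eigenvalues $a_i$, the derivative formula for matrix functions (Bhatia, 1997, Section V.3) reads
$$\phi''(x)=\sum_{i,j}\frac{h'(a_i)-h'(a_j)}{a_i-a_j}\,P_{ij}^2,$$
where the quotient means $h''(a_i)$ if $a_i=a_j$.

Since $h''$ is nonnegative and nondecreasing, each quotient is at most $h''(a_i)+h''(a_j)$. Considering arguments above and below $m/2$ separately shows that $h''\le2h'+2^{2-m}$. Using $P^2=P$ and the convexity of $\phi$, we get for $x\ge0$
$$\phi''(x)\le2\langle h''(A_x),P\rangle\le-4\phi'(x)+2^{3-m}s\le4\theta+8s/K^2.$$
Therefore $\phi(1/4)\le\phi(0)-\theta/4+(4\theta+8s/K^2)/32$, which proves part 3. ∎

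*Proof of Lemma 2.3.* Put $j=\min\{r,s\}$. A rank-$s$ projection in $E$, or its complement in $E$ if $r<s$, has the form $UU^\top$ with $U\in\mathbb R^{(r+s)\times j}$ having orthonormal columns. A $1/(2K)$-net of such $U$ in operator norm gives a $1/K$-net $\mathcal N(E)$ of the projections. Its size is at most $(1+4K)^{j(r+s)}\le e^{2rsm}$.

For $X^*\in\Delta_r$, the space $E\cap\ker X^*$ has dimension at least $s$. Let $P^*$ project onto an $s$-dimensional subspace of it, and let $P\in\mathcal N(E)$ be within $1/K$ of $P^*$. Then
$$\langle P,X^*\rangle=\|(P-P^*)(X^*)^{1/2}\|_{\rm F}^2\le K^{-2}.\qquad∎$$

### B.2 Proofs of Lemma 2.5 and Corollary 2.6

*Proof of Lemma 2.5.* We track $\Phi_t(M)$ through the run.

**Cuts.** Since $\operatorname{tr}X\le1$, every attempted cut has $\sqrt s\le K/3$. By Ky Fan's minimum principle in $E$, every $P\in\mathcal N(E)$ satisfies
$$\langle P,X\rangle\ge\lambda_{r+1}+\dots+\lambda_{r+s}\ge3\sqrt s/K.$$
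As $\|P\|_{\rm F}=\sqrt s$, it follows that $\langle P,\nabla\Phi_t(M)\rangle\ge2\sqrt s/K$. By Lemma 2.2(3), the potential falls by at least
$$\frac{\sqrt s}{4K}-\frac s{4K^2}\ge\frac{\sqrt s}{6K}.$$

**Gradient steps.** When no cut is triggered, $\lambda_{r+s}\le\min\{3/(K\sqrt s),1/s\}$ for all $s$. Splitting the sum at $s=K^2$ gives
$$\|X-Y_t\|_{\rm F}^2\le\frac{9(1+2\ln K)+1}{K^2}\le\frac{9m}{K^2}=9\eta^2.$$
Hence $\|\nabla\Phi_{t-1}(M)-Y_t\|_{\rm F}\le4\eta$. Since $\|G_t\|_{\rm F}\le1$, Lemma 2.2(2) gives
$$\Phi_{t-1}(M-\eta G_t)\le\Phi_{t-1}(M)-\eta\langle G_t,Y_t\rangle+5\eta^2.$$
The noise then changes the potential by
$$\beta_t=\Phi_t(M-\eta G_t-\eta\Xi_t)-\Phi_{t-1}(M-\eta G_t),$$
which has conditional mean zero by the definition of $\Phi_t$.

**Summation.** At the end, $M=-\eta\sum_{t\le\tau}(G_t+\Xi_t)-\eta TQ$. By Lemma 2.2(1),
$$\langle M,X^*\rangle-m\le\Phi_\tau(M)\le\Phi_0(0)-\eta\sum_{t\le\tau}\langle G_t,Y_t\rangle+5\eta^2T-\frac u{6K}+\sum_{t\le\tau}\beta_t.$$
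Dividing by $\eta T=m/\eta$ yields (1) with
$$\mathcal E=\frac{\Phi_0(0)+\sum_{t\le\tau}\beta_t}{\eta T}+\frac1T\Big\|\sum_{t\le\tau}\Xi_t\Big\|_{\rm op}.$$
This vanishes if $\sigma=0$.

Consider the filtration whose $t$-th term records everything before $\xi_{t+1}$ is drawn. For it, $\tau$ is a bounded stopping time. Optional stopping gives $\mathbb E\sum_{t\le\tau}\beta_t=0$ and
$$\mathbb E\Big\|\sum_{t\le\tau}\Xi_t\Big\|_{\rm op}\le\mathbb E\Big\|\sum_{t\le T}\Xi_t\Big\|_{\rm op}\le\sigma\sqrt{Td}.$$
Since $\Phi(M)\le\|M\|_{\rm op}$, we also have $\Phi_0(0)\le\eta\sigma\sqrt{Td}$. ∎

We record two consequences of the choice of parameters:
$$wK^{-2}\le\frac{\eta\sqrt s}{12Km}\ \text{ for all }s\ge1,\qquad\text{and failure implies }u\ge S/2.\tag{4}$$

*Proof of Corollary 2.6.* Along any run, $\sum s\le(\sum\sqrt s)^2\le S^2$. Uniformly random cuts therefore produce each run with probability at least $\exp(-2rmS^2)$. This bounds the number of runs.

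Given $X^*$, always choose a cut with $\langle P,X^*\rangle\le K^{-2}$. By (1) and (4),
$$\frac1T\sum_{t\le\tau}\langle G_t,Y_t-X^*\rangle\le6\eta-\frac{\eta u}{12Km}.$$
If the run does not fail, then $\tau=T$ and we are done. If it fails, the right side is negative. Then $\tau\ge1$ and the average over $t\le\tau$ is negative. ∎

### B.3 Proof of Theorem 2.4

**Privacy.** Consider the transcript of all matrices $X$, cuts $P$ and noisy averages $g_t+\xi_t$. It determines the state of the algorithm, and the output is a post-processing of it. For neighboring datasets, its likelihood ratio is a product over the steps. Step 1 contributes a factor of one.

By Lemma 2.1 and the assumption on $n$, the sensitivity of $\tilde v$ is at most $3\zeta$. A cut of rank $s$ therefore contributes a factor of at most $\exp(\epsilon\sqrt s/(2S))$. On every transcript, these factors multiply to at most $e^{\epsilon/2}$.

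The average $g_t$ has sensitivity $2/n$. Put
$$\rho=\frac{2T}{n^2\sigma^2}=\frac{\epsilon^2}{25\ln(1/\delta)}.$$
For $\gamma>1$, the conditional $(\gamma-1)$-th moment of each Gaussian factor is at most $\exp(\gamma(\gamma-1)\rho/T)$. There are at most $T$ such factors. So the Rényi divergence of order $\gamma$ between the transcripts is at most $\epsilon/2+\gamma\rho$.

A Rényi bound $\epsilon'$ of order $\gamma$ implies $(\epsilon'+\frac{\ln(1/\delta)}{\gamma-1},\delta)$-DP (Mironov, 2017). Optimizing over $\gamma$ gives the privacy parameter $\epsilon/2+\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$.

**Utility.** Apply (1) to a minimizer $X^*$ defining $v(Q)$ for the final $Q$. Convexity, $\tau\le T$ and $F(X^*)\ge v(0)$ give
$$\frac1T\sum_{t\le\tau}\big(F(Y_t)-v(0)\big)+\frac{\eta u}{6Km}\le v(Q)-v(0)+6\eta+\mathcal E.\tag{5}$$
The assumption on $n$ gives $\mathbb E\mathcal E\le\eta$.

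We bound $v(Q)-v(0)$ one cut at a time. Apply Lemma 2.3 to the minimizer for the current penalty. It shows that the best candidate raises $v$ by at most $wK^{-2}$.

A draw from a finite set $\mathcal N$ with weights $e^{-b\tilde v}$ satisfies $\mathbb Ee^{b(\tilde v-\min\tilde v)}\le|\mathcal N|$. By Jensen's inequality, its expected suboptimality is at most $b^{-1}\ln|\mathcal N|$. So, in conditional expectation, the selected cut exceeds the best value of $v$ by at most
$$2\zeta+2rsm\cdot\frac{12\zeta S}{\epsilon\sqrt s}\le\frac{26\zeta rmS\sqrt s}{\epsilon}=\frac{\eta\sqrt s}S.$$
Summing over cuts, with (4) and $u\le S$, gives $\mathbb E[v(Q)-v(0)]\le\eta\,\mathbb Eu/(12Km)+\eta$. Then (5) yields
$$\mathbb E\Big[\frac1T\sum_{t\le\tau}\big(F(Y_t)-v(0)\big)+\frac{\eta u}{12Km}\Big]\le8\eta.$$
Both terms are nonnegative, because $Y_t\in\Delta_r$. By (4), the second bounds the failure probability by $192Km/S<1/50$. By Lemma 2.1, the first gives the risk bound. ∎

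### B.4 Proof of Theorem 3.1

We give one algorithm for each term of the minimum in (2), and use whichever term is smaller.

**The term $r/\alpha^2$.** For a target $a\le1$, take the least $K\ge3$ with $24\sqrt r\,\eta\le a$. Then $\eta=\Theta(a/\sqrt r)$ and $m=O(\ln(2r/a))$. Since $S^2=10^8m^3/\eta^2$, Theorem 2.4 applies once
$$n\ge C\left(\frac{\sqrt{rd\ln(1/\delta)}}{a\epsilon}+\frac{r^2\ln^4(2r/a)}{a^3\epsilon}\right).\tag{6}$$

To handle failure, make attempts $j=1,2,\dots$ until one succeeds. Attempt $j$ uses privacy parameters $(2^{-j}\epsilon,2^{-j}\delta)$ and target $a_j=4^j\alpha/20$. If $a_j>1$, return $0$ instead, whose excess risk is at most $1$.

Condition (2) implies (6) for every attempt, and basic composition gives $(\epsilon,\delta)$-DP. The excess risk is at most $\sum_j50^{1-j}a_j\le\alpha/4$.

**Implementation.** By (3), evaluating $\nabla\Phi$ takes one eigendecomposition and one scalar root-finding. An average of $J$ independent evaluations at randomly shifted arguments lies in $\Delta$. It estimates $\nabla\Phi_t(M)$ with mean squared Frobenius error at most $1/J$.

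Each attempt has at most $T+S+1$ iterations. So $J=\operatorname{poly}(r/\alpha)$ makes Step 1 accurate throughout all attempts with probability at least $1-\alpha/4$. The privacy proof did not use this accuracy. For utility, couple with the algorithm that replaces every inaccurate estimate by the exact gradient. The risk increases by at most $\alpha/2$.

To compute $\tilde v(Q)$, note that every queried penalty has $\|Q\|_{\rm F}\le wS$. Apply Corollary 2.6 to the convex 1-Lipschitz function $(F+\langle Q,\cdot\rangle)/(1+wS)$. Use a parameter $K'=\operatorname{poly}(r/(\alpha\epsilon))$ whose step size satisfies $6\eta'(1+wS)\le\zeta$. Let $\tilde v(Q)$ be the least value of $F+\langle Q,\cdot\rangle$ over all iterates of all runs. By convexity, it is within $\zeta$ of $v(Q)$.

The nets live in dimension $\operatorname{poly}(r/(\alpha\epsilon))$ and can be built by greedily thinning a finer grid. This gives the stated running time.

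**The term $k$.** Take an $\alpha/4$-net, in operator norm, of the $k\times r$ matrices $V$ with orthonormal columns. It has at most $(1+8/\alpha)^{rk}$ elements. Give $V$ the score $\min_{\|B\|_{\rm F}\le1}\mathcal L(BV^\top)$. Some score is at most $\mathcal L^*+\alpha/4$.

Compute the scores to within $1/n$ by subgradient descent, so that their sensitivity is at most $4/n$. The exponential mechanism with budget $\epsilon/2$ selects $V$ with expected suboptimality $O(rk\ln(2/\alpha)/(n\epsilon))$.

With $V$ fixed, the problem in $B$ is convex of dimension $rd$. Run $T'=n^2$ projected subgradient steps with Gaussian noise of variance $\sigma^2=CT'\ln(1/\delta)/(n\epsilon)^2$. This is $(\epsilon/2,\delta)$-DP by the calculation in B.3. The standard stochastic subgradient bound for the averaged iterate is
$$O\Big(\sqrt{(1+rd\sigma^2)/T'}\Big)=O\Big(\sqrt{rd\ln(1/\delta)}/(n\epsilon)\Big).$$
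Under (2), the total error is at most $\alpha$. This algorithm is used only when $k\le r/\alpha^2$, so the time bound holds. ∎

### B.5 Proof of Theorem 3.2

Draw $2n$ independent losses $\ell_{c,+},\ell_{c,-}$ for $c\in[n]$, and independent uniform signs $\varsigma_c$. Train on the losses $\ell_{c,\varsigma_c}$. Let $\bar{\mathcal L}$ be the average of all $2n$ losses, and put
$$\Gamma(W)=\bar{\mathcal L}(W)-\min_{\mathcal W_r}\bar{\mathcal L}.$$
Let $\ell(W)\in[-1,1]^{2n}$ be the vector of losses. In this subsection, $\|f\|_1$ and $\|f\|_2^2$ denote the *averages* of $|f_i|$ and $f_i^2$.

**Lemma B.1.** For $0<\beta\le1$ there is a set $\mathcal F_\beta\subset[-1,1]^{2n}$, depending on the losses but not on the signs, such that
$$\ln|\mathcal F_\beta|\le Cr^2\beta^{-2}\ln^4(2r/\beta),\qquad\min_{f\in\mathcal F_\beta}\|\ell(W)-f\|_1\le\Gamma(W)+\beta\quad\text{for all }W\in\mathcal W_r.$$

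*Proof.* Let $F_i$ be the lift of the $i$-th loss as in Section 2.1. Apply Corollary 2.6 to their average, with the least $K$ such that $18\sqrt r\,\eta\le\beta/2$. The subgradient $G_t$ is the average of subgradients $G_{t,i}$ of the $F_i$. For each run with $\tau\ge1$, define
$$a_i(X)=\frac{3\sqrt r}\tau\sum_{t\le\tau}\big(F_i(Y_t)+\langle G_{t,i},X-Y_t\rangle\big).$$

Let $X\in\Delta_r$ be a lift of $W\in\mathcal W_r$. By convexity, $a_i(X)\le\ell_i(W)$ for all $i$. For the run that Corollary 2.6 assigns to $X$, the average of the $a_i(X)$ is at least $\min_{\mathcal W_r}\bar{\mathcal L}-\beta/2$. Hence
$$\|\ell(W)-a(X)\|_1\le\Gamma(W)+\beta/2.$$

For a fixed run, each $a_i$ is affine and $3\sqrt r$-Lipschitz. Since $\Delta$ lies in the Frobenius unit ball, the set $a(\Delta)/\sqrt{2n}$ has Gaussian width at most $3\sqrt r$. By Sudakov's inequality, $a(\Delta)$ has a $\beta/2$-net in $\|\cdot\|_2$, and hence in $\|\cdot\|_1$, of size at most $\exp(Cr/\beta^2)$.

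Take the union of these nets over the at most $\exp(2rmS^2)$ runs, and clip all coordinates to $[-1,1]$. ∎

Define
$$\operatorname{gap}(f)=\frac1{2n}\sum_c\varsigma_c(f_{c,-}-f_{c,+}),\qquad g=\mathbb E\operatorname{gap}(\ell(\hat W)),\qquad\bar\Gamma=\mathbb E\,\Gamma(\hat W).$$
Thus $\operatorname{gap}$ is half the held-out mean minus half the training mean. Comparing $\hat W$ with the population minimizer shows that the excess population risk is at most $\alpha+2g$. Comparing it with a minimizer of $\bar{\mathcal L}$, which is independent of the signs, gives
$$\bar\Gamma\le\alpha+g.\tag{7}$$

Put $\beta_j=2^{-j}$, and choose $J$ with $\alpha/2<\beta_J\le\alpha$. Let $f_0=0$. For $1\le j\le J$, let $f_j\in\mathcal F_{\beta_j}$ approximate $\ell(\hat W)$ as in Lemma B.1.

**The approximations.** For fixed $f$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\operatorname{gap}(f)}\le\exp(\lambda^2\|f\|_2^2/(2n))$. Suppose a random $f$ lies in a set of size at most $e^H$ that is independent of the signs. Summing over this set and applying Jensen's inequality gives
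$$\mathbb E\big[\lambda\operatorname{gap}(f)-\lambda^2\|f\|_2^2/(2n)\big]\le H.$$
Optimizing over $\lambda$ yields $\mathbb E\operatorname{gap}(f)\le\sqrt{2H\,\mathbb E\|f\|_2^2/n}$.

For $f=f_j-f_{j-1}$, the assumption on $n$ lets us take $H\le Cn\alpha^3/\beta_j^2$. Also $\|f\|_2^2\le2\|f\|_1\le6(\Gamma(\hat W)+\beta_j)$. Therefore
$$\mathbb E\operatorname{gap}(f_J)\le C\sum_{j=1}^J\frac{\sqrt{\alpha^3(\bar\Gamma+\beta_j)}}{\beta_j}\le C\big(\sqrt{\alpha\bar\Gamma}+\alpha\big)\le\frac{\bar\Gamma}4+C\alpha.\tag{8}$$

**The remainder.** Put $y=\ell(\hat W)-f_J$. Fix the losses and all signs except $\varsigma_c$, and write $\mathbb E_\pm$ for expectation given $\varsigma_c=\pm1$. For any function $0\le\chi\le4$ of the output, privacy gives $\mathbb E_+\chi\le3\mathbb E_-\chi+4\delta$. Equivalently,
$$\mathbb E_+\chi-\mathbb E_-\chi\le\tfrac12(\mathbb E_+\chi+\mathbb E_-\chi)+2\delta,$$
and the same holds with the signs exchanged.

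Apply these two inequalities to the positive and negative parts of $\phi=y_{c,-}-y_{c,+}$. They give $\mathbb E[\varsigma_c\phi]\le\frac12\mathbb E|\phi|+2\delta$. Summing over $c$,
$$\mathbb E\operatorname{gap}(y)\le\tfrac12\mathbb E\|y\|_1+\delta\le\tfrac12(\bar\Gamma+\alpha)+\delta.$$
With (8), this gives $g\le\frac34\bar\Gamma+C\alpha+\delta$. By (7), $g\le C(\alpha+\delta)$.

The final assertion of the theorem follows by using the first algorithm of B.4, which is valid for every $k$. ∎

### B.6 Proof of Theorem 4.1

**Types of clients.** Fix an integer $\bar b\ge1$. Each instance has client types $1,\dots,b$, where $1\le b\le\bar b$, each of weight $\pi$. A type $0$ carries the remaining weight. Let $n_i$ be the number of clients of type $i$.

- For empirical risk, give each positive type $n_1=\min\{n,\lfloor1/\epsilon\rfloor\}$ clients. Set $b=\min\{\bar b,\lfloor n/n_1\rfloor\}$ and $\pi=n_1/n$.
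- For population risk, set $b=\bar b$ and $\pi=\min\{1/\bar b,1/(2\epsilon n)\}$, and draw the clients' types independently.

In both cases,
$$b\pi\ge\tfrac12\min\{1,\bar b/(\epsilon n)\},\qquad\mathbb Ee^{\epsilon n_i}\le3\quad(i\ge1).\tag{9}$$

Type $0$ has a fixed loss. The losses of the other types are determined by i.i.d. variables $z_1,\dots,z_b$, independent of the assignment of types. Suppose that $0\le\phi\le B$ and $\mathbb E\phi(W,z_1)\le\mu$ for every fixed $W\in\mathcal W_R$. Then
$$\mathbb E\phi(\hat W,z_i)\le3(\mu+B\delta/\epsilon).\tag{10}$$
Indeed, replacing $z_i$ in the input by an independent copy changes $n_i$ clients. Given the assignment, group privacy holds with parameters $(\epsilon n_i,e^{\epsilon n_i}\delta/\epsilon)$. Averaging over the assignment and using (9) gives (10).

It suffices to prove the two terms of the bound separately.

**The term $\sqrt{rd}$.** Put $p=rd$, and give type $0$ the zero loss.

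If $p<144$, take $\bar b=1$ and the loss $|W_{11}-z_1|$, with $z_1$ uniform on $[-1,1]$. By (10), $\mathbb P\{|\hat W_{11}-z_1|\le0.1\}\le1/2$ for small $c_0$. Hence $\alpha\ge\pi/20$.

If $p\ge144$, take $\bar b=\lfloor\sqrt p/12\rfloor$. Identify the first $r$ columns of $W$ with a vector $x\in\mathbb R^p$, and write $\hat x$ for those of $\hat W$. Draw $\theta$ uniformly from $[-1,1]^p$. Given $\theta$, draw the $z_i\in\{\pm1\}^p$ with independent coordinates and mean $\theta$. Give type $i$ the loss $-\langle x,z_i\rangle/\sqrt p$.

The minimum over $\mathbb B$ is attained in $\mathcal W_r$. With $z=\sum_iz_i$, the excess loss is $\pi(\|z\|-\langle\hat x,z\rangle)/\sqrt p$. By Jensen's inequality, $\mathbb E\|z\|\ge b\,\mathbb E\|\theta\|\ge b\sqrt p/2$.

The posterior mean of $\theta$ is $z/(b+2)$, and $\hat x$ is independent of $\theta$ given the $z_i$. Therefore
$$\mathbb E\langle\hat x,z\rangle=\frac{b+2}2\sum_i\mathbb E\langle\hat x,z_i-\theta\rangle.$$
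Apply (10) conditionally on $\theta$ to $\phi=\langle x,z_i-\theta\rangle_+$, with $\mu=1/2$ and $B=2\sqrt p$. For small $c_0$, each summand is at most $2$. So $\mathbb E\langle\hat x,z\rangle\le3b^2\le b\sqrt p/4$, and $\alpha\ge b\pi/4$.

In both cases $\bar b\ge\sqrt p/24$, and (9) gives $\alpha\ge\frac1{40}\min\{1,\bar b/(\epsilon n)\}$. As $\alpha<1/40$, we conclude that $n\ge\sqrt{rd}/(960\alpha\epsilon)$.

**The rank term.** We need many rank-$r$ candidates, of which only a few lie near any one subspace of dimension $R$.

**Lemma B.2.** There is an absolute constant $c_1\in(0,1)$ with the following property. If $q\ge\max\{4,2R\}$, there are $N=\lfloor e^{c_1rq}\rfloor$ rank-$r$ orthogonal projections $P_j$ on $\mathbb R^q$ such that every rank-$R$ orthogonal projection $\Pi$ has $\langle\Pi,P_j\rangle>0.81r$ for at most $L=\lceil5\kappa/c_1\rceil$ indices $j$.

*Proof.* Let $P_j=U_jU_j^\top$, where the $U_j$ are the first $r$ columns of independent Haar matrices in $SO(q)$. A function on $SO(q)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(q-2)t^2/24}$ (Meckes, 2019, Theorem 5.17).

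For fixed $\Pi$, the function $\|\Pi U_j\|_{\rm F}$ is 1-Lipschitz, with mean at most $\sqrt{rR/q}\le\sqrt{r/2}$. So for a suitable $c_1$,
$$\mathbb P\{\|\Pi U_j\|_{\rm F}>0.8\sqrt r\}\le e^{-2c_1rq}.$$
The rank-$R$ projections have a $0.1$-net in operator norm of size at most $41^{qR}$. The probability that some net point has $L$ such indices is at most $41^{qR}(Ne^{-2c_1rq})^L<1$.

Finally, $\langle\Pi,P_j\rangle>0.81r$ means $\|\Pi U_j\|_{\rm F}>0.9\sqrt r$. This forces $\|\Pi'U_j\|_{\rm F}>0.8\sqrt r$ at the nearest net point $\Pi'$. ∎

Set $q=\min\{k,\lfloor r/(100\alpha)^2\rfloor\}$. For small $c_0$ we have $q\ge2R$, and $q$ is within a constant factor of $\min\{k,r/\alpha^2\}$. If $rq/\ln(2\kappa)$ is below any fixed constant, the rank term is absorbed by the term already proved. So we may assume that this ratio is large. Then $q\ge4$, Lemma B.2 applies, and
$$\bar b:=\Big\lfloor\frac{\ln(N/3)}{\ln(10L)}\Big\rfloor\ge\frac{rq}{C\ln(2\kappa)}.$$

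Place $W_j=P_j/\sqrt r$ in the upper left $q\times q$ block, so that $W_j\in\mathcal W_r$. For nonempty $J\subseteq[N]$ define the convex 1-Lipschitz loss
$$\ell_J(W)=\operatorname{dist}\big(W,\operatorname{conv}\{W_j:j\in J\}\big),$$
and put $\ell_\emptyset=\ell_{[N]}$. We omit the normalizing constant $\ell_J(0)$, which does not affect excess risk.

Type $0$ has loss $\ell_{[N]}$. Type $i\ge1$ has loss $\ell_{z_i}$, where $z_i\subseteq[N]$ contains each index independently with probability $1/(10L)$. Let $\mathcal G$ be the event that the $z_i$ have a common element $j$. On $\mathcal G$, the matrix $W_j$ has zero loss for every type. Moreover,
$$\mathbb P(\mathcal G^c)\le\exp\big(-N(10L)^{-b}\big)\le e^{-3}.$$

Fix $W\in\mathcal W_R$, with upper left block $W'$. Choose a rank-$R$ projection $\Pi$ with $\Pi W'=W'$, and let $I(W)$ be its set of at most $L$ exceptional indices from Lemma B.2. Put
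$$t=\operatorname{tr}W'/\sqrt r=\langle\Pi,W'\rangle/\sqrt r.$$
Every convex combination of the $W_j$ has trace $\sqrt r$. Testing against the unit matrices $I_q/\sqrt q$ and $\Pi/\sqrt R$ gives
$$\ell_J(W)\ge(1-t)\sqrt{r/q}\quad\text{for all }J,$$
$$\ell_J(W)\ge(t-0.81)/\sqrt\kappa\quad\text{if }J\ne\emptyset\text{ and }J\cap I(W)=\emptyset.$$

Let $y$ be the fraction of types $i\in[b]$ with $z_i\cap I(\hat W)=\emptyset$. Use the first inequality when $t\le0.91$ and the second otherwise. On $\mathcal G$, the excess loss of $\hat W$ is then at least
$$y\cdot\min\big\{0.09\sqrt{r/q},\ 0.1\,b\pi/\sqrt\kappa\big\}.$$

For fixed $W$, the set $z_i$ meets $I(W)$ with probability at most $0.1$. By (10), for small $c_0$,
$$\mathbb E[y\mathbf 1_{\mathcal G}]\ge1-3(0.1+\delta/\epsilon)-e^{-3}\ge\tfrac12.$$
The accuracy assumption holds for every instance in $\mathcal G$. Averaging over these instances gives
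$$\alpha\ge\tfrac12\min\big\{0.09\sqrt{r/q},\ 0.1\,b\pi/\sqrt\kappa\big\}.$$
Since $\sqrt{r/q}\ge100\alpha$, the minimum must be attained by the second entry. By (9),
$$\alpha\ge\frac1{40\sqrt\kappa}\min\Big\{1,\frac{\bar b}{\epsilon n}\Big\}.$$
As $\alpha<1/(40\sqrt\kappa)$, we obtain $n\ge\bar b/(40\sqrt\kappa\,\alpha\epsilon)$, which is the rank term. ∎
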